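# A Single Two-Input Winner-Take-All Gate Makes Lyapunov Stability Undecidable in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

One might expect an analog circuit that is linear except for *one comparison of two signals* to be not much harder to analyze than a linear circuit. We prove that feedback makes it as hard to analyze as a Turing machine:

- No algorithm decides whether the rest state of a continuous-time circuit with rational weights is *Lyapunov stable*, even if its only nonlinear operation is a *single winner-take-all gate with two inputs*.

- This holds in a *fixed dimension*, both for the gate that outputs a bit and for the gate that outputs the lead of its first input. In particular, it holds for the differential equations $\dot x=Ax+b\,|c\cdot x|$.

- The circuits have no delays, external clock or time-varying weights. The gate generates its own timing, and it can amplify small initial states by arbitrarily large factors only by carrying out arbitrarily long computations of a given Turing machine.

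The linear part of our circuits contains undamped oscillators, and we make no claim about asymptotic stability.

# 1 Introduction

It was shown in [Maass, 1999] that one $k$-winner-take-all gate, applied to weighted sums, computes any boolean function. That gate sits in a feedforward circuit, and its number of inputs grows with the function. The cortical circuits and analog chips that motivate the result have feedback and run in continuous time. We ask how much a single competitive gate can do in that setting, and whether a designer can predict its behavior.

The first thing to predict is whether small perturbations stay small. Stability criteria are known for symmetric threshold-linear networks [Hahnloser et al., 2003], and sufficient conditions for coupled winner-take-all circuits [Rutishauser et al., 2011]. In control theory, circuits with one comparison are called bimodal piecewise linear systems or relay feedback systems. The planar continuous case is understood [Çamlıbel et al., 2003], but already in dimension three, two stable linear pieces can combine into an unstable system [Carmona et al., 2006].

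The closest earlier hardness results use discrete time or many nonlinear operations. In discrete time, stability is NP-hard for two linear pieces [Blondel and Tsitsiklis, 1999] and undecidable for networks of saturating units [Blondel et al., 2001]. In continuous time, stability questions are undecidable for reflection in an orthant [Gamarnik and Katz, 2015] and for polynomial vector fields ([Korda, 2026], [Shevchenko et al., 2026]). Networks of many rectifiers underlie the undecidability result of [Baeumer and Kresin, 2026]. We reduce the nonlinearity to one comparison. This is the minimum, since stability of linear circuits is decidable.

One unit can stand in for many by taking their roles in turn. This has been done with delay lines and external modulation ([Appeltant et al., 2011], [Stelzer et al., 2021]), and with constant weights in discrete time ([Joshi et al., 2025], [Magen et al., 2026]). We use this idea too, but face two new obstacles. A finite-dimensional linear circuit has no exact delays, so the roles interfere with each other. Also, stability concerns all initial states, and most of them do not divide time into turns at all. We overcome both by letting each output of the gate inhibit it at all but a few phases of an oscillation. Sustained activity then forces itself into narrow time slots.

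Section 2 states the result. Sections 3 and 4 construct the circuit, and Sections 5 and 6 analyze it.

# 2 Feedback Circuits with a Single Gate

A *circuit* is a system
$$\dot x=Ax+by,\qquad x\in\mathbb R^d,$$
where $y$ is the output of a gate applied to two weighted sums $S_1(x),S_2(x)$. We consider two gates.

- The *hard* gate outputs $1$ if $S_1>S_2$ and $0$ if $S_1<S_2$. At a tie, any value in $[0,1]$ is allowed, so that solutions exist for all time [Filippov, 1988].
- The *graded* gate outputs $\max(S_1,S_2)-S_2$.

A circuit is *stable* if the origin is Lyapunov stable: for every neighborhood of $0$, all solutions that start close enough to $0$ remain in it.

A Turing machine is *mortal* if it halts from every state and every infinite tape inscription. By compactness, its computations then have bounded length. Mortality is undecidable [Hooper, 1966]. Its use for stability problems follows [Blondel et al., 2001].

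**Theorem 1.** *For each of the two gates there are a dimension $d$ and an algorithm that converts any Turing machine $\mathcal M$ into a circuit of dimension $d$, with rational coefficients, that is Lyapunov stable if and only if $\mathcal M$ is mortal. Hence Lyapunov stability of such circuits is undecidable.*

*For the graded gate, $A$, $S_1$ and $S_2$ are fixed, and only $b$ depends on $\mathcal M$.*

**Remarks**

1. Since $\max(v,0)=(v+|v|)/2$, the theorem applies to $\dot x=Ax+b|c\cdot x|$. Since stability is local, it also applies to the saturating gate $\min(1,\max(S_1-S_2,0))$.

2. A stable circuit with the graded gate satisfies $|x(t)|\le K|x(0)|$ for some $K$, by homogeneity. No computable function of the coefficients bounds the best $K$. Otherwise a numerical search would recognize the unstable circuits, while an exhaustive search recognizes the mortal machines.

3. Our circuits are never asymptotically stable. In the unstable case we prove unbounded amplification, not the existence of one unbounded solution.

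**Proof of Theorem 1:** The state is a real trigonometric polynomial $X_t$ of degree at most $D$, and
$$\partial_tX_t=X_t'+\eta\,y(t)\,p,\qquad S_1=v(t):=X_t(0).$$
In terms of coefficients, this is one integrator and $D$ oscillators with frequencies $1,\dots,D$. The fixed degree $D$, the trigonometric polynomial $p$ and the gain $\eta>0$ are chosen in Section 4.

Put $w_t(\varphi)=X_t(\varphi-t)$. Let $\nu_t$ be the image on the circle $\mathbb R/2\pi\mathbb Z$ of the measure $\eta y(t')\,dt'$ on $[0,t]$, and let $Y(t)$ be its mass. Then
$$w_t=w_0+p*\nu_t,\qquad v(t)=w_t(t).\tag{1}$$

For the graded gate take $S_2=0$, and write $s=y$ and $\varepsilon=0$. For the hard gate add one state variable $s=S_2$, with $\varepsilon\dot s=y-s$ for a small $\varepsilon>0$. We treat both gates through the relations
$$\varepsilon\dot s=y-s,\qquad y\ge0,\qquad s\ge v,\qquad y\,(s-v)=0.\tag{2}$$

The graded gate always satisfies (2). Our $p$ will have $p(0)=-1$, so for the hard gate
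$$\tfrac{d}{dt}(v-s)=X_t'(0)+s/\varepsilon-(\eta+1/\varepsilon)y.$$
In a small fixed ball around $0$, this is at most $-1/(2\varepsilon)$ whenever $v>s$. A solution of small initial norm $\varrho$ therefore reaches $\{s\ge v\}$ in time $O(\varrho)$, with norm $O(\varrho)$. After that it satisfies (2) for as long as it stays in the ball.

Call a solution of (1) and (2) an *orbit*, and call $\max(\|w_t\|_\infty,|s(t)|)$ its *size*. Positive multiples of orbits are orbits. Along an orbit,
$$\min(s(0),0)\le s(t)\le\max\Big(s(0),\,0,\,\sup_{t'\le t}v(t')\Big).\tag{3}$$
For $\varepsilon>0$ this holds because $\varepsilon\dot s\ge-s$, with equality when $s>v$. We prove the following in Sections 5 and 6.

**(A)** *If $\mathcal M$ is mortal, then $Y$ is bounded uniformly over all orbits of initial size at most $1$.*

**(B)** *If $\mathcal M$ is not mortal, then for every $K$ there is a nonzero initial state with $s\ge v$ from which every orbit on $[0,\infty)$ exceeds $K$ times its initial size.*

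By (1), (3) and scaling, (A) gives stability. By scaling, (B) gives arbitrarily small initial states whose solutions leave the fixed ball. ∎

# 3 Restructuring Turing Machines as Competing Reactions

A *flowchart* acts on finitely many real variables $a_i$ and has three kinds of nodes.

- An *assignment* $a_i:=\gamma a_i+\gamma'$, with rational $\gamma>0$ and $\gamma'$, has one entry and one exit.
- A *fork* on $a_i$ has one entry and two exits, labelled $a_i<\frac12$ and $a_i>\frac12$.
- A *join* on $a_i$ has two entries with these labels, and one exit.

Arrows match some of the exits with distinct entries. A *loose run* is a walk through the flowchart that ignores the labels but keeps all variables in $[0,1]$. A loose run is *strict* if it also obeys the labels.

**Lemma 1.** *From $\mathcal M$ one can compute a flowchart whose loose runs have bounded length if $\mathcal M$ is mortal, and which has an infinite strict run otherwise. Only the coefficients of the assignments depend on $\mathcal M$.*

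**Proof:** Take a fixed interpreter with finitely many binary stacks. Three stacks hold the state and the two halves of the tape, coded in blocks of bits. In each cycle the interpreter pushes the code of $\mathcal M$ onto a work stack and simulates one step. It stops if $\mathcal M$ halts or if it reads an illegal block. From work stacks it pops only bits pushed in the same cycle. A cycle takes at most $T$ instructions, with $T$ computable from $\mathcal M$.

We store stacks in the Cantor set, in the manner of [Siegelmann and Sontag, 1995]. Pushing the bit $\beta$ is the assignment $a:=(a+2\beta)/3$, so pushing a whole word is also one assignment. Popping is a fork followed by $a:=3a-2\beta$. Popping the wrong value of a previously pushed bit leaves $[0,1]$. Hence a loose run containing $k$ complete cycles yields $k$ steps of $\mathcal M$ from some configuration.

Add a timer variable, decreased by $1/(2T)$ at each instruction and updated by $a:=(a+1)/2$ at the start of each cycle. It permits all true computations, and it forces every loose run to start a cycle at bounded intervals.

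Finally, merge control paths two at a time. Push $0$ on one path and $1$ on the other onto a history stack that is never popped (cf. [Bennett, 1973]), and join on that stack. A nonhalting computation now gives an infinite strict run. ∎

A *reaction system* acts on a vector $r$ of real registers. Reaction $j$ moves $r$ in a rational direction $\Gamma_j$ and has an *inhibition* $I_j(r)$. There are also *constraints* $B_i(r)\ge0$. All $I_j$ and $B_i$ are rational linear forms. We require that $I_j(\Gamma_j)=0$ and that each $I_j$ is a nonnegative combination of the $B_i$. Related models appear in [Asarin et al., 1995] and [Calabrese and Doty, 2024].

A *spontaneous run* consists of nondecreasing functions $N_j:[0,1]\to[0,1]$ with $\sum_jN_j(\sigma)=\sigma$, such that

- $r(\sigma)=\sum_jN_j(\sigma)\Gamma_j$ satisfies all constraints, and
- $N_j$ is constant on every interval on which $I_j(r)>0$.

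Note that such a run starts from $r=0$.

**Lemma 2.** *From $\mathcal M$ one can compute a number $L\ge1$ and, for any rational $R\ge1$ and $0<\zeta\le1$, a reaction system with the following properties. Its numbers of reactions and constraints are absolute constants.*

*(a) If $\mathcal M$ is mortal, there is no spontaneous run.*

*(b) Otherwise there are reactions $j_0,j_1,\dots$, numbers $0=\sigma_0<\sigma_1<\dots\to\infty$, and a path $r(\sigma)$ with velocity $\Gamma_{j_k}$ on $[\sigma_k,\sigma_{k+1}]$, such that:*

- *$\|r(0)\|_\infty\le L$, and all constraints hold along the path;*
- *$I_j(r(\sigma))=0$ if $\sigma\in[\sigma_k,\sigma_{k+1}]$ for some $k$ with $j_k=j$, and $I_j(r(\sigma))>0$ otherwise;*
- *$\sigma_{k+1}-\sigma_k\le L\zeta(1+\sigma_k)$;*
- *$\alpha_k=-I_{j_{k+1}}(\Gamma_{j_k})$ and $\beta_k=I_{j_k}(\Gamma_{j_{k+1}})$ are positive, and $R/L\le\alpha_k/\beta_k\le RL$.*

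**Proof:** We use registers $\xi=(m,\xi_1,\xi_2,\dots)$, which represent $a_i=\xi_i/m$, and a height $f$. First we build a directed graph with vertex set $V$. At each vertex, $(\xi,f)$ moves with a fixed velocity. An edge $e$ can be crossed when a linear form $g_e(\xi,f)$ vanishes.

A *bounce* with linear form $F$ and vector $\Xi$ consists of an up vertex with velocity $(0,1)$, a down vertex with velocity $(\Xi,-1)$, and an edge from the first to the second with $g_e=F(\xi)-f$. Consecutive bounces are linked by edges with $g_e=f$. A bounce thus maps $\xi$ to $\xi+F(\xi)\Xi$. We translate the flowchart as follows, writing $\mathbf e_i$ for the unit vector of $\xi_i$.

- An assignment becomes two bounces. With $\gamma''=2+|\gamma'|$, the first has $F=(\gamma-1)\xi_i+(\gamma'+\gamma'')m$ and $\Xi=\mathbf e_i$. The second has $F=\gamma''m$ and $\Xi=-\mathbf e_i$.
- A fork becomes two bounces with $\Xi=0$ that share their up vertex. They have $F=m+\xi_i$ for the label $a_i<\frac12$, and $F=2m-\xi_i$ for the other label.
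- A join becomes the same two bounces, sharing their down vertex instead.
- On every arrow we insert a block that multiplies $\xi$ by $1+\zeta$. It scales $m$ by a bounce with $F=m$ and $\Xi=(\zeta,0,\dots,0)$, and then scales each $\xi_i$ by an assignment. The first vertex of the block is called a *checkpoint*.

The graph has no loops and at most one edge between any two vertices.

Now add a register $u_\ell$ for each $\ell\in V$. We call $u$ the *token* and write $u(V')=\sum_{\ell\in V'}u_\ell$. There is one reaction for each vertex, which moves $(\xi,f)$ with the velocity of that vertex. There is also one for each edge $(\ell,\ell')$, which decreases $u_\ell$ at rate $1$ and increases $u_{\ell'}$ at rate $1$, or at rate $1+\zeta$ if $\ell$ is a checkpoint. Every reaction increases a last register $\vartheta$ at rate $1$. The inhibitions are
$$I_\ell=R\sum_{\ell'\to\ell}u_{\ell'}+\frac1R\sum_{\ell'\ne\ell,\ \ell'\not\to\ell}u_{\ell'},\qquad I_e=g_e+2L\,u(V\setminus e).$$
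The constraint forms are
$$u_\ell,\qquad g_e+L\,u(V\setminus e),\qquad Lm-\zeta\vartheta,\qquad L\,u(V)-\zeta\vartheta,$$
together with $\xi_i+L\,u(V\setminus\ell)$ and $m-\xi_i+L\,u(V\setminus\ell)$ for each checkpoint $\ell$.

*(a)* In a spontaneous run, both $m$ and $u(V)$ are at least $\zeta\sigma/L$. By the constraints, reaction $\ell$ can proceed only if the token is supported on $\ell$. Reaction $e$ can proceed only if the token is supported on $e$ and $g_e=0$. By continuity, the token is always supported on one vertex or one edge.

While both ends of $e$ carry mass, only reaction $e$ proceeds. Each maximal interval of this kind, unless cut off at $\sigma=1$, transfers the whole token along $e$. If it starts at $\sigma$, its length is at least $\zeta\sigma/L$, so transfers can accumulate only at $0$.

Between transfers the token rests at a vertex $\ell$. No edge reaction proceeds then, because it would change the register at the other end of that edge, and no other permitted reaction affects this register.

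The mass $u(V)$ is constant between transfers, at most doubles in each transfer, and tends to $0$ as $\sigma\to0$. So there are infinitely many transfers. They perform the bounces correctly, with $m>0$ and with $0\le\xi_i\le m$ at checkpoints. This gives arbitrarily long loose runs, so $\mathcal M$ is not mortal.

*(b)* Follow an infinite strict run, alternating stays at vertices with transfers of the token. Start in the middle of a stay at a checkpoint, with $m=u(V)=\zeta$ and $\vartheta=0$. In this paragraph the implied constants are computable from $\mathcal M$ alone. We have
$$m/2\le u(V)\le2m,\qquad \|(\xi,f)\|_\infty=O(m),\qquad m\le\zeta(1+\sigma).$$
Every stay or transfer has length $\Theta(m)$. A geometric sum gives $\zeta\vartheta=O(m)$.

During a stay at $\ell$, the form of the entering edge increases from $0$, since $1+F(\Xi)>0$ for all our bounces. The form of the leaving edge decreases to $0$. The form of any other edge at $\ell$ is positive, because the run is strict. Whenever the token avoids the edge or checkpoint named in a constraint, the term $L\,u(V)$ makes that constraint strict. For large $L$, this proves the first three properties.

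When a transfer follows a stay, $\alpha_k=1$ and $\beta_k\in\{1/R,(1+\zeta)/R\}$. When a stay follows a transfer, $\alpha_k=R$, and $\beta_k$ is $1$, $1+\zeta$ or one of the coefficients $\gamma$. This proves the last property. ∎

# 4 Folding Many Reactions into One Gate

We assign $100$ *working slots* to each reaction and one *brake* to each constraint, and add one *mirror slot*. The total number $n$ of slots is an absolute constant. The following matrix $W$ gives the intended effect of activity in the column slot on the row slot.

| | working slot of $j'$ | brake | mirror |
|---|---|---|---|
| working slot of $j$ | $Z-\lambda I_j(\Gamma_{j'})$ | $-1$ | $\mu\lambda$ |
| brake $i$ | $-\mu\lambda B_i(\Gamma_{j'})$ | $-1$ | $-1$ |
| mirror | $-1$ | $-1$ | $-1$ |

Here $Z$ is $-1$ on the diagonal, $1/99$ between distinct slots of the same reaction, and $0$ otherwise.

The parameters are rational and are chosen in this order:
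$$R\text{ large},\quad\zeta\text{ small},\quad\mu\text{ large},\quad\lambda\text{ small},\quad\Lambda\text{ large},\quad\eta\text{ and }\varepsilon\text{ small}.$$
Each requirement on a parameter will be a bound computable from $L$ and the earlier choices. The letters $c,C$ denote positive absolute constants. We take $\lambda$ so small that $\mu^2\lambda\le1$ and all terms of $W$ containing $\lambda$ are at most $10^{-3}$ in absolute value. Then $W$ has entries in $[-1,1/90]$ and diagonal $-1$.

Slot $i$ gets the phase $\theta_i=10^i\arccos(3/5)$, whose sine and cosine are rational. Let $\Theta=\{\theta_1,\dots,\theta_n\}$ and $\Delta=\Theta-\Theta$. Since $\arccos(3/5)/\pi$ is irrational, the phases satisfy no nontrivial relation modulo $2\pi$ with integer coefficients in $[-9,9]$. In particular, $\Theta$ is a Sidon set: its nonzero differences are distinct. Fix $x_0>0$ such that distinct points of $\Delta$ are at least $2x_0$ apart.

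Let $D=|\Delta|$ and
$$q(\varphi)=\prod_{\psi\in\Delta}\big(1-\cos(\varphi-\psi)\big).$$
Then $q$ is even and lies between constant multiples of $\operatorname{dist}(\varphi,\Delta)^2$. Hermite interpolation gives a trigonometric polynomial $p_0$ of degree at most $D$, with rational coefficients, such that
$$p_0(\theta_i-\theta_{i'})=W_{ii'},\qquad p_0'=0\text{ on }\Delta.$$
Put $P=1+\|p_0''\|_\infty$ and
$$p=p_0-\Lambda q.$$
This completes the circuit.

For large $\Lambda$, the mean $\bar p$ of $p$ is negative, and Taylor's formula gives
$$p(\varphi)\le p_0(\psi)\le1/90\qquad\text{for any }\psi\in\Delta\text{ nearest to }\varphi.\tag{4}$$
In particular $p\le-1$ on $[-x_0,x_0]$.

Call a measure *spread* if every arc of length $x_0$ carries at most a tenth of its mass. If $w_0\le1$ and $s(0)\ge-1$, then every such arc $\mathcal A$ satisfies
$$\nu_t(\mathcal A)\le2+Y(t)/90.\tag{5}$$
Indeed, mass is added to $\mathcal A$ only at times when $-1\le s=v\le1-\nu_t(\mathcal A)+Y(t)/90$.

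A *pattern* is a set $\varphi_0+\Theta$ (*direct*) or $\varphi_0-\Theta$ (*reflected*). Given a pattern and a measure $\nu$, write $d(\varphi)$ for the distance to the pattern, and put $Q=\int d^2\,d\nu$.

**Lemma 3.** *Let $\nu$ be spread, with mass $Y>0$.*

*(a) For every pattern, $\;cYd(\varphi)^2-CQ\le q*\nu(\varphi)\le CYd(\varphi)^2+CQ$.*

*(b) For some pattern, $\;YQ\le C\iint q(\varphi-\psi)\,d\nu(\varphi)\,d\nu(\psi)$.*

**Proof:** We use two consequences of the absence of small relations.

First, three distinct points whose differences lie in $\Delta$ belong to a pattern. Translate them to $0$, $\theta_i-\theta_j$ and $\theta_k-\theta_l$. The remaining difference lies in $\Delta$ only if $j=l$ or $i=k$. These cases give a direct and a reflected pattern.

Second, suppose $\varphi-\theta_a$, $\varphi-\theta_b$ and $\varphi-\theta_c$ lie in $\Delta$ for distinct $a,b,c$. Then $\varphi\in\Theta$. Otherwise $\varphi=\theta_a+\theta_i-\theta_j$ without cancellation, and both $b$ and $c$ would have to equal $i$.

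Thus the sum of the distances from these three differences to $\Delta$ vanishes only for $\varphi\in\Theta$. Near $\Theta$ it equals $3\operatorname{dist}(\varphi,\Theta)$, so it is at least $c\operatorname{dist}(\varphi,\Theta)$ everywhere. Call $\psi_1,\psi_2,\psi_3$ *separated* if their pairwise distances exceed $x_0/2$. For every pattern and every separated triple we obtain
$$d(\varphi)^2\le C\sum_{i=1}^3\big(q(\varphi-\psi_i)+d(\psi_i)^2\big).\tag{6}$$
Indeed, either the $\psi_i$ have distinct nearest pattern points, or some $d(\psi_i)$ exceeds $x_0/4$ and (6) is trivial.

Three independent samples from $\nu/Y$ are separated with probability at least $7/10$. Averaging (6) gives the lower bound in (a). The upper bound follows from $\operatorname{dist}(\varphi-\psi,\Delta)\le d(\varphi)+d(\psi)$.

For (b), averaging gives a separated triple with
$$\Phi:=\sum_{i<j}q(\psi_i-\psi_j)+\frac1Y\sum_iq*\nu(\psi_i)\le\frac9{Y^2}\iint q\,d\nu\,d\nu.$$
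If $\Phi$ exceeds a small constant, any pattern will do. Otherwise move $\psi_2$ and $\psi_3$ by at most $C\sqrt\Phi$ so that their differences from $\psi_1$ lie in $\Delta$. Their mutual difference then lies in the finite set $\Delta-\Delta$ and within $C\sqrt\Phi$ of $\Delta$, hence in $\Delta$. By the first fact, the moved points belong to a pattern. For this pattern, integrating (6) gives $Q\le CY\Phi$. ∎

Fix a pattern. The *sector* of slot $i$ consists of the phases nearest to its pattern point. Its *core* consists of the phases within $x_0/2$ of that point. Slot $i$ is *active* at time $t$ if $y(t)>0$ and the phase $t$ lies in its core.

Let $N_i(t)$ be the $\nu_t$-mass of the core. The mass outside all cores is at most $CQ$. Define the *potentials* $G=WN$ for a direct pattern, and $G=W^{\mathsf T}N$ for a reflected one. For $\varphi$ in sector $i$, Taylor's formula gives
$$|p_0*\nu_t(\varphi)-G_i|\le CP\big(Yd(\varphi)^2+Q\big).\tag{7}$$
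Suppose that $\|w_0\|_\infty\le1$ and that $\nu_t$ is spread. For large $\Lambda$, Lemma 3(a) then yields
$$G_i-\delta-C\Lambda Yd(\varphi)^2\le w_t(\varphi)\le G_i+\delta-c\Lambda Yd(\varphi)^2,\tag{8}$$
with $\delta=1+C\Lambda Q$. Thus the gate sees a narrow peak of height $G_i\pm\delta$ in each slot.

The next lemma says that peaks of comparable height receive comparable activity.

**Lemma 4.** *Let $K'\ge300$, and let $\Lambda$ be large and $\eta,\varepsilon$ small in terms of $K'$. Let $h\ge|s(0)|$ be positive, and suppose $v\le K'h$ from time $0$ to the end of an interval $J$. Let $U,U'$ be sets of slots, and suppose that throughout $J$:*

- *(8) holds with $\delta\le h/16$, and $Y\ge h$, and all $G_i\le K'h$;*
- *$\max_{i\in U}G_i\ge h/2$ and $\max_{i\in U'}G_i\le300h$.*

*Then the masses $N_U(J),N_{U'}(J)$ gained by these slots during $J$ satisfy*
$$N_{U'}(J)\le C_0N_U(J)+h,$$
*where $C_0$ is an absolute constant. If $J$ is unbounded, then so is $Y$.*

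**Proof:** By (3), $-h\le s\le K'h$. Integrating $y=s+\varepsilon\dot s$ shows that an interval of length $2\pi$ adds mass at most $\eta(2\pi+2)K'h\le h/16$. In such an interval, each $G_i$ changes by at most $h/16$, and $Y$ at most doubles.

Cut $J$ into rounds of length $2\pi$ that start at a sector boundary. The incomplete pieces add at most $h/8$. Fix a complete round, and put $\omega=\sqrt{h/(\Lambda Y)}$ at its start.

Outside the cores, (8) gives $v<-h$, so $y=0$. Each core is preceded in its sector by a gap of length at least $x_0/2$. Hence $|s|\le h/16$ on entering a core.

In a slot of $U'$ we have $s\le301h$, and by (8) activity is confined to $d\le C\omega$. This slot gains mass at most $C\eta h(\omega+\varepsilon)$.

Some slot of $U$ has $G_i\ge h/2$ at the start of the round. In it, $s\ge v\ge h/4$ for $d\le c\omega$. Integrate $y=s+\varepsilon\dot s$ from the beginning of its core to the center. The negative part of $s$ has integral at most $\varepsilon h/16$, and $s$ increases by at least $3h/16$. So this slot gains mass at least $c\eta h(\omega+\varepsilon)$.

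Summing over the rounds proves both claims. ∎

# 5 An Upper Bound for All Initial States

We show that any large amount of activity must lie near a pattern. The mirror slot rules out reflected patterns, and the brakes enforce the constraints in direct ones.

**Proof of (A):** In this proof, $K$ denotes constants computable from the reaction system. They do not depend on $\mu$ or on later parameters.

Take an orbit of initial size at most $1$ and a time $T$ with $Y(T)\ge25$. By (5), $\nu_t$ is spread whenever $Y(t)\ge25$. Choose a pattern for $\nu_T$ by Lemma 3(b). We use this one pattern, and the final value $Q=Q(T)$, on all of $[0,T]$.

*Step 1: bounds on the potentials.* By (4), in the core of slot $i$ we have $v\le1+G_i+CQ$. Hence
$$\text{slot }i\text{ is active only if }G_i\ge-a,\qquad a:=2+CQ.\tag{9}$$

Let $Y^{\rm w}$ be the mass in working slots. Let $r=\sum_iN_i\Gamma_{j(i)}$, where $i$ runs over the working slots and $j(i)$ is the reaction of slot $i$. The two kinds of pattern can be treated together:

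- For a direct pattern, call the brakes *live* and the mirror *idle*, and put $\rho=\lambda\max(0,\max_i(-B_i(r)))$.
- For a reflected pattern, call the mirror *live* and the brakes *idle*, and put $\rho=\lambda Y^{\rm w}$.

An idle slot has potential $-\sum_iN_i$, so by (9) the idle slots have total mass at most $a$. Let $\kappa$ be the mass in live slots, and put $z=ZN$ on the working slots. In both cases the table for $W$ gives
$$\begin{aligned}
G_i&\le z_i+K\rho-\kappa+a&&\text{for working }i,\\
G_i&\le\mu\rho-\kappa&&\text{for live }i,\\
G_i&\ge\mu\rho-\kappa-a&&\text{for some live }i,\text{ if }\rho>0.
\end{aligned}\tag{10}$$
Moreover $\rho(0)=0$ and
$$|d\rho|\le K\lambda\,dY^{\rm w}.\tag{11}$$

Let $\rho^*=\max_{[0,T]}\rho$ and $\hat\rho=\rho^*+a$. The number $z_i$ starts at $0$ and decreases only when slot $i$ is active. At such times $z_i\ge-K\hat\rho$, by (9) and (10). So this inequality holds at all times. Since the $z_i$ of one reaction sum to zero, $|z_i|\le K\hat\rho$. Using (9) and (10) again, we get
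$$\begin{gathered}
G_i\le K\hat\rho\ \text{ for working }i,\qquad\kappa\le\mu\hat\rho\ \text{ always},\\
\kappa\le K\hat\rho\ \text{ whenever a working slot is active}.
\end{gathered}\tag{12}$$

*Step 2: the activity is concentrated near the pattern.* If $y(t)>0$ and the phase $t$ is in sector $i$, then $v(t)\ge-1$, and (7) gives
$$\Lambda\,q*\nu_t(t)\le2+G_i+CP\big(Y(t)d(t)^2+Q\big).$$
Integrate against $dY(t)$ over $[0,T]$, and write $Y=Y(T)$. Since $q$ is even, the left side becomes
$$\frac\Lambda2\iint q(\varphi-\psi)\,d\nu_T(\varphi)\,d\nu_T(\psi)\ge c\Lambda YQ.$$
The integral of $G_i$ has three parts.

- Working and idle cores contribute at most $K\hat\rho Y$.
- Live cores contribute at most $(\mu\rho^*)(\mu\hat\rho)\le K\hat\rho Y$, since $\rho^*\le K\lambda Y$ and $\mu^2\lambda\le1$.
- Phases outside the cores contribute at most $CQY$, since $G_i\le Y$.

Thus $c\Lambda Q\le K(\rho^*+2+CQ)+CPQ$. For large $\Lambda$ it follows that
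$$\Lambda Q,\ a,\ \delta\ \le\ K(\rho^*+1).\tag{13}$$

*Step 3: $\rho^*\le1$.* Suppose not. Let $J$ end when $\rho$ first reaches $\rho^*$, and begin at the last earlier time with $\rho=\rho^*/2$. By (11), working slots are active arbitrarily close to the end of $J$. Since $\kappa$ is nondecreasing, (12) and (13) give $\kappa\le K\rho^*$ on $J$.

Put $h=\mu\rho^*/2$. For large $\mu$, we have $\delta\le h/16$, all potentials are at most $3h$ on $[0,T]$, and at each time in $J$ some live potential is at least $h/2$. We also have $v\le4h$ on $[0,T]$. This follows from (8) when $Y(t)\ge25$, and from (4) before that. For small $\lambda$, (11) gives $Y(t)\ge\max(h,25)$ on $J$.

So Lemma 4 applies, with $U$ the live slots and $U'$ the working slots. Together with (11) it gives
$$\frac{\rho^*}{2K\lambda}\le N_{U'}(J)\le C_0K\rho^*+\frac{\mu\rho^*}2.$$
This is false for small $\lambda$.

*Step 4: passage to the limit.* By Step 3, (12) and (13), the quantities $|z_i|$ and $Y-Y^{\rm w}$ are bounded independently of the orbit and of $T$. For a reflected pattern, $Y^{\rm w}\le1/\lambda$ as well. For a direct pattern, $B_i(r)\ge-1/\lambda$ throughout. Also, by (9), $I_j(r)\le K/\lambda$ whenever a slot of reaction $j$ is active.

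Suppose $Y(T)\to\infty$ along a sequence of orbits and times. Eventually the patterns are direct. Divide the masses of the reactions by $Y^{\rm w}(T)$, and regard them as functions of $\sigma=Y^{\rm w}(t)/Y^{\rm w}(T)$. These functions are nondecreasing and $1$-Lipschitz, so a subsequence converges uniformly.

The limit satisfies all constraints. On a compact interval where its inhibition $I_j$ is positive, reaction $j$ is inactive in all late members of the subsequence. So the limit is a spontaneous run, contradicting Lemma 2(a). ∎

# 6 A Lower Bound for the Amplification

Now we let the circuit follow the path of Lemma 2(b). The width of the peaks causes errors, which could extinguish the activity. We prevent this by at least doubling the mean height of the active peaks at each change of reaction.

**Proof of (B):** Let $\tau_0=0$, and for $k\ge1$ let $\tau_k$ be the midpoint of $[\sigma_k,\sigma_{k+1}]$. Fix $k^*$ and let $\Omega\to\infty$. Here $O(1)$ means bounded independently of $\Omega$.

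*The initial state.* Use the pattern $\Theta$. From now on, include in $\nu_t$ an initial mass $\Omega/n$ at each $\theta_i$, so that $Y(0)=\Omega$ and $Q(0)=0$. Prescribe
$$G_i(0)=\begin{cases}1-\lambda\Omega I_j(r(0))&\text{for a working slot of }j,\\-\Omega-\mu\lambda\Omega B_i(r(0))&\text{for brake }i,\\-\Omega&\text{for the mirror,}\end{cases}$$
and put $G(t)=G(0)+W(N(t)-N(0))$.

Interpolate a trigonometric polynomial $w^*$ of degree at most $D$ with values $G_i(0)-(WN(0))_i$ and derivative zero at the $\theta_i$. For small $\lambda$ these values are at most $4\Omega$ in absolute value, so we may take $\|w^*\|_\infty,\|(w^*)''\|_\infty\le C\Omega$. Start from
$$w_0=w^*+p*\nu_0,\qquad s(0)=\max(v(0),0).$$

By (7) and Lemma 3(a), estimate (8) now holds with $\delta=C\Lambda Q$ whenever $\nu_t$ is spread. The Taylor error $C\Omega d^2$ of $w^*$ is absorbed because $Y\ge\Omega$. In particular $w_0\le1$. Applying (5) to the added mass shows that $\nu_t$ is always spread. Since $s\ge0$, a slot is active only if $G_i\ge-\delta$.

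Put $\sigma=Y/\Omega-1$ and
$$\tilde r=\Omega r(0)+\sum_{i\text{ working}}\big(N_i(t)-N_i(0)\big)\Gamma_{j(i)}.$$
Call $E_j=1-\lambda I_j(\tilde r)$ the *level* of reaction $j$. As long as only working slots have been active, $G_i=E_{j(i)}+z_i$, and $E_j$ is the mean potential of the slots of $j$.

Suppose that $E_j\le H'$ and $\delta\le H'/16$ have held so far. As in Step 1 of Section 5, the slots of $j$ satisfy $z_i\ge-17H'/16$, and hence $z_i\le106H'$. Therefore
$$\text{their potentials are at most }107H',\text{ and they are active only if }E_j\ge-107H'.\tag{14}$$

*The induction.* We claim that for each $k\le k^*$ there is a time $t_k$ with $\sigma=\tau_k$ at which:

- all mass added so far lies in working cores, and $\tilde r=\Omega r(\tau_k)+O(1)$;
- the level $h_k=E_{j_k}$ satisfies $1\le h_k=O(1)$, and no level has ever exceeded $h_k$;
- $\delta\le h_k/32$.

This holds at $t_0=0$. Assume it for $k$, and write $j,j',h,\alpha,\beta$ for $j_k,j_{k+1},h_k,\alpha_k,\beta_k$. Put
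$$H=(3+108\,C_0RL)\,h.$$
Consider the maximal interval after $t_k$ on which
$$\sigma<\tau_{k+1},\qquad\delta<h/16,\qquad\text{all levels}<H,\qquad\|\tilde r-\Omega r(\sigma)\|_\infty<\sqrt\Omega.\tag{15}$$
We show that it ends because $\sigma$ reaches $\tau_{k+1}$.

On this interval the brakes and the mirror have potential at most $-\Omega/2$. Reactions other than $j,j'$ have level at most a negative constant times $\Omega$, by Lemma 2(b). By (8) and (14), only the cores of $j$ and $j'$ gain mass. Writing $M_j,M_{j'}$ for their gains since $t_k$, we have
$$dE_{j'}=\lambda\alpha\,dM_j,\qquad dE_j=-\lambda\beta\,dM_{j'}.\tag{16}$$
Lemma 4 is available with $K'=108H/h$, which depends only on $R$ and $L$. Note also that $\lambda\alpha\le1$.

*The new level stays below $H$.* Since $E_j\le h$, reaction $j$ is active only while $E_j\ge-107h$, that is, while $M_{j'}\le108h/(\lambda\beta)$. Apply Lemma 4 from the time when $E_{j'}$ reaches $h$ to any later time when $j$ is active, with $U$ the slots of $j'$ and $U'$ those of $j$. By (16),
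$$E_{j'}\le h+\lambda\alpha\Big(\frac{108\,C_0h}{\lambda\beta}+h\Big)\le H-h.$$

*The activity survives.* Suppose $E_j$ falls to $h/2$ while still $E_{j'}\le2h$. Let $J$ run from the first activity of $j'$ after $t_k$ to that moment. By (14), $E_{j'}\ge-214h$ at the start of $J$. So $j$ gains at most $216h/(\lambda\alpha)$ during $J$, while $j'$ gains $h/(2\lambda\beta)$. Lemma 4, with the roles of $j$ and $j'$ exchanged, gives
$$\frac h{2\lambda\beta}\le\frac{216\,C_0h}{\lambda\alpha}+h.$$
Hence $\alpha/\beta\le432C_0+2$, which is false for large $R$. Since $E_{j'}$ is nondecreasing, at all times
$$E_j\ge h/2\quad\text{or}\quad E_{j'}\ge2h.\tag{17}$$
As $Y$ is bounded under (15), the last statement of Lemma 4 shows that the interval is finite.

*The registers follow the path.* We have
$$E_{j'}=\lambda\alpha\big(M_j-\Omega(\sigma_{k+1}-\tau_k)\big)+O(1).$$
Since $E_{j'}<H$, the gain $M_j$ never exceeds $\Omega(\sigma_{k+1}-\tau_k)+O(1)$. By (14), $j'$ is not active before $M_j$ is within $O(1)$ of this value. Therefore $\tilde r-\Omega r(\sigma)=O(1)$.

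*The error stays small.* By (8) and (14), mass is added only where $c\Lambda Yd^2\le108H$. So $\Lambda\,dQ\le CH\,dY/Y$, and $\delta$ increases by at most
$$CH\log\frac{1+\tau_{k+1}}{1+\tau_k}\le2CHL\zeta\le\frac h{64}.$$
The last inequality holds when $\zeta$ is small in terms of $R$ and $L$.

Thus the interval ends with $\sigma=\tau_{k+1}$. At that time $E_j<0$, by Lemma 2(b). So (17) gives $h_{k+1}\ge2h$, and $\delta\le h/16\le h_{k+1}/32$. By (16), no level has exceeded $h_{k+1}$. This completes the induction.

*Conclusion.* The initial size is at most $(C+\|p\|_\infty)\Omega$. By time $t_{k^*}$, the mean of $w_t$ has changed by $\bar p\,\Omega\tau_{k^*}$. Since $\bar p\ne0$ and $\tau_{k^*}\to\infty$ as $k^*\to\infty$, the amplification is unbounded. ∎

# 7 Conclusions

In a feedforward circuit, a single winner-take-all gate owes its universality to its many inputs. With linear feedback in continuous time, two inputs suffice to carry out any prescribed number of steps of a nonhalting Turing machine computation. The circuit has fixed dimension, and only its initial state depends on the number of steps.

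Section 5 shows that the same circuit has no other way to amplify its state without bound. Its Lyapunov stability therefore expresses exactly the mortality of the machine. Consequently no computable criterion can be both necessary and sufficient for Lyapunov stability of continuous-time winner-take-all circuits, of relay feedback systems, or of continuous vector fields with two linear pieces.

The construction relies on exactly tuned weights, and its dimension is very large. It leaves open the smallest dimension in which the problem is undecidable, and whether asymptotic stability is also undecidable for one gate in continuous time.

# References

[Appeltant et al., 2011] Appeltant, L., et al. (2011). Information processing using a single dynamical node as complex system. *Nature Communications*, vol. 2, 468.

[Asarin et al., 1995] Asarin, E., Maler, O., Pnueli, A. (1995). Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, vol. 138, 35–65.

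[Baeumer and Kresin, 2026] Baeumer, B., Kresin, C. (2026). Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766.

[Bennett, 1973] Bennett, C. H. (1973). Logical reversibility of computation. *IBM Journal of Research and Development*, vol. 17, 525–532.

[Blondel and Tsitsiklis, 1999] Blondel, V. D., Tsitsiklis, J. N. (1999). Complexity of stability and controllability of elementary hybrid systems. *Automatica*, vol. 35, 479–489.

[Blondel et al., 2001] Blondel, V. D., Bournez, O., Koiran, P., Tsitsiklis, J. N. (2001). The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences*, vol. 62, 442–462.

[Calabrese and Doty, 2024] Calabrese, K., Doty, D. (2024). Rate-independent continuous inhibitory chemical reaction networks are Turing-universal. *Unconventional Computation and Natural Computation*.

[Çamlıbel et al., 2003] Çamlıbel, M. K., Heemels, W. P. M. H., Schumacher, J. M. (2003). Stability and controllability of planar bimodal linear complementarity systems. *IEEE Conference on Decision and Control*.

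[Carmona et al., 2006] Carmona, V., Freire, E., Ponce, E., Torres, F. (2006). The continuous matching of two stable linear systems can be unstable. *Discrete and Continuous Dynamical Systems*, vol. 16, 689–703.

[Filippov, 1988] Filippov, A. F. (1988). *Differential Equations with Discontinuous Righthand Sides.* Kluwer.

[Gamarnik and Katz, 2015] Gamarnik, D., Katz, D. (2015). The stability of the deterministic Skorokhod problem is undecidable. *Queueing Systems*, vol. 79.

[Hahnloser et al., 2003] Hahnloser, R. H. R., Seung, H. S., Slotine, J.-J. (2003). Permitted and forbidden sets in symmetric threshold-linear networks. *Neural Computation*, vol. 15, 621–638.

[Hooper, 1966] Hooper, P. K. (1966). The undecidability of the Turing machine immortality problem. *Journal of Symbolic Logic*, vol. 31, 219–234.

[Joshi et al., 2025] Joshi, N., Vardi, G., Block, A., Goel, S., Li, Z., Misiakiewicz, T., Srebro, N. (2025). A theory of learning with autoregressive chain of thought. arXiv:2503.07932.

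[Korda, 2026] Korda, M. (2026). Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058.

[Maass, 1999] Maass, W. (1999). Neural computation with winner-take-all as the only nonlinear operation. *Advances in Neural Information Processing Systems*, vol. 12.

[Magen et al., 2026] Magen, R., Joshi, N., Vardi, G. (2026). The surprising expressivity of a single neuron with autoregressive chain-of-thought. arXiv:2610.17283.

[Rutishauser et al., 2011] Rutishauser, U., Douglas, R. J., Slotine, J.-J. (2011). Collective stability of networks of winner-take-all circuits. *Neural Computation*, vol. 23, 735–773.

[Shevchenko et al., 2026] Shevchenko, I. O., Liu, J., Liu, X. (2026). Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434.

[Siegelmann and Sontag, 1995] Siegelmann, H. T., Sontag, E. D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*, vol. 50, 132–150.

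[Stelzer et al., 2021] Stelzer, F., Röhm, A., Vicente, R., Fischer, I., Yanchuk, S. (2021). Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. *Nature Communications*, vol. 12, 5164.
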